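# Persistence-Based Clustering on Manifolds of High Dimension

Claude

*Autonomous unpublished manuscript*

The guarantees of persistence-based clustering require a sample that fills the underlying manifold, so the sample size grows exponentially with the intrinsic dimension. We show that, at a fixed smoothing scale $\sigma$, quasi-polynomially many points suffice. The only assumption is that the data distribution is dominated by $k$ images of the standard Gaussian measure of $\mathbb R^m$ under unknown $L$-Lipschitz maps into $\mathbb R^d$. With $\Lambda=1+L^2/\sigma^2$, a sample of size $\exp(O(\Lambda\log^4(mdk\Lambda/\varepsilon)))$ determines the smoothed density within $\varepsilon$ in total variation. It also determines a mass-based version of the persistence diagram and, under a gap condition, the number of clusters and the entire clusters.

Conversely, $\exp(\Omega(\Lambda\log^2m))$ points are needed merely to tell one cluster from two. Up to logarithmic factors, the exponent of the sample size is thus $L^2/\sigma^2$ rather than the dimension. The results concern sample size: the estimator is an exhaustive search.

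Additional Key Words and Phrases: Clustering, Topological Persistence, Metastability, Curse of Dimensionality, Metric Entropy, Poincaré Inequality

## 1. INTRODUCTION

Clustering is most needed when the data have too many degrees of freedom to be inspected. Chazal, Guibas, Oudot and Skraba [2013] designed the ToMATo algorithm with such data in mind. They proved that it finds the number of prominent peaks of a density on a Riemannian manifold, and the upper parts of their basins. Their analysis starts from the event that the sample is a net of a superlevel set (their Theorem 7.2). Already in the cube $[0,1]^m$, a net of radius $\sqrt m/10$ has more than $2^m$ points. We ask whether clusters of arbitrary shape really cost this much. Three lines of work bear on the question.

*Graph-based methods* connect nearby sample points. Their theory now covers cluster trees on manifolds [Balakrishnan et al. 2013], whole basins of attraction [Arias-Castro and Qiao 2022], and several scales at once [Rolle and Scoccola 2024]. These results need small balls to contain sample points, which in general takes exponentially many points.

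*Density estimators* face the same obstacle, even when the target is the data distribution convolved with a fixed Gaussian. The kernel estimator has error $C^d/\sqrt n$ [Goldfeld et al. 2020], and the bounds for nonparametric maximum likelihood are also exponential in $d$ [Saha and Guntuboyina 2020]. For a Lipschitz function of $m$ latent variables observed in Gaussian noise, the rate of Chae et al. [2023] is about $n^{-1/(m+2)}$.

*Polynomial methods* escape the exponential in special situations. Gatmiry et al. [2024] learn, in quasi-polynomial time, Gaussian convolutions of measures supported on $k$ balls of constant radius. A cube, however, needs exponentially many such balls. Liu and Li [2022] cluster mixtures of translates of one Poincaré distribution. Bizeul and Klartag [2025] learn Lipschitz regression functions under log-concave measures that admit polynomial approximation; see also [arXiv:2612.44755]. None of these results covers an unknown curved support of high dimension.

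*Enter conditional moments.* We cover the data by Lipschitz images of a Gaussian vector $Z$, which we call *charts*, instead of by balls. The obvious way to exploit a chart $G$ is to approximate it by a polynomial. Total variation then calls for an $L^2$ error of order $\sigma$, which is only guaranteed at degree $mL^2/\sigma^2$, so nothing is gained.

We do not approximate $G$. We condition on a slightly noisy copy of $Z$, after which $G(Z)$ has a small Poincaré constant. The main step shows that the Gaussian convolution of *any* law with a small Poincaré constant is determined, in total variation, by logarithmically many moments. The conditional moments are very smooth functions of the conditioning variable, however rough $G$ is. They therefore have short descriptions.

Several ingredients are borrowed. Moment matching is a classical way to bound the entropy of Gaussian mixtures [Ghosal and van der Vaart 2001]. Gatmiry et al. [2024] approximate posterior means by polynomials at all noise levels. Liu and Li [2022] control Appell polynomials by iterating the Poincaré inequality. To our knowledge, Theorems 6.1 and 7.1, their use after conditioning in the latent space, and the resulting sample bounds are new.

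*Paper layout.* Part I (Sections 2–4) defines the target, the method and its guarantees. Part II (Sections 5–10) contains the formal statements and proofs.

# PART I: APPROACH AND GUARANTEES

## 2. THE METHOD

Let $f$ be a Borel probability measure on $\mathbb R^d$, possibly carried by a submanifold. Fix a scale $\sigma>0$, and let $f_\sigma$ be the density of $f*N(0,\sigma^2I)$.

*The continuous setting.* In high dimension the heights of peaks cannot be estimated. Take $f=(1-\eta)N(0,I)+\eta\delta_x$, with $x$ far from the origin and $\eta=(\sigma^2/(1+\sigma^2))^{d/2}$. Then $f_\sigma$ has two peaks of almost equal height, yet a sample of size $o(1/\eta)$ misses the second one. We therefore measure births and deaths by mass.

Draw $X\sim f$ and perturb it twice: $Y=X+\sigma\xi$ and $Y'=X+\sigma\xi'$, with independent standard Gaussians $\xi,\xi'$. Given a finite Borel partition of $\mathbb R^d$, the *mass* of a cell $A$ is $\Pr[Y\in A]$. The *leakage* of the partition is the probability that $Y$ and $Y'$ fall in different cells. For $0<a\le1$ and $b\ge0$, define the *rank function*

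$$\beta_f(a,b)=\max\{q:\ \text{some partition into $q$ cells has all masses}\ge a\text{ and leakage}\le b\}.$$

The step $Y\mapsto Y'$ is a reversible Markov transition, and partitions of small leakage are its metastable decompositions. Metastability is the criterion by which Chazal et al. [2013, §5.2] evaluate their clusters of molecular conformations.

A partition $(A_i)$ gives each point $x$ the soft label $(\Pr[x+\sigma\xi\in A_i])_i$. The *hard label* of $x$ is the first index maximizing this probability.

In fixed dimension and at low temperature, $\beta_f$ reduces to the usual persistence diagram. The following statement, proved in Appendix A, justifies the definition and is not used elsewhere.

PROPOSITION 2.1. *Let $V$ be a Morse function on $\mathbb R^d$ with $\min V=0$ and $V(x)\ge|x|$ outside a compact set. Let $0<u<v$ be regular values. Take $f\propto e^{-V/T}$ and $\sigma=T$. For all small $T$, $\beta_f(e^{-u/T},e^{-v/T})$ is the number of points of the 0-dimensional persistence diagram of $-V$ that are born above $-u$ and die below $-v$.*

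*The discrete setting.* Given a sample from $f$, the method has three steps.

1. (Perturbation) Replace each data point by two independent noisy copies.
2. (Fitting) Estimate the joint law of the two copies by the minimum distance estimator of Section 8.
3. (Partitioning) Compute the rank function $\hat\beta$ of the fitted joint law. For chosen thresholds $(a,b)$, output a partition attaining $\hat\beta(a,b)$.

*Complexity.* Step 2 searches a finite list whose logarithmic size is quasi-polynomial, and step 3 is an exact optimization over partitions. We make no claim of computational efficiency.

## 3. PARAMETERS

Write $\gamma_m$ for the standard Gaussian measure on $\mathbb R^m$.

*Definition 3.1.* A *chart* is an $L$-Lipschitz map $G:\mathbb R^m\to\mathbb R^d$. The measure $f$ is *covered by $k$ charts up to $\varepsilon$* if there are charts $G_1,\dots,G_k$ with
$$f(A)\le\sum_{i=1}^k\gamma_m(G_i^{-1}(A))+\varepsilon\qquad\text{for all Borel sets }A.$$
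We omit "up to $\varepsilon$" when $\varepsilon=0$.

Charts need not be injective or smooth. They are unknown to the method, which receives only upper bounds on $m$, $k$ and $L$. Here are some examples.

- The uniform measures on $[0,1]^m$ and on a product of unit circles need one chart, with $L=O(1)$. The uniform measure on the sphere of radius $\sqrt m$ needs two.
- A density $e^{-V}$ with $\nabla^2V\succeq L^{-2}I$ needs one chart [Caffarelli 2000].
- A chain $X_i=F_i(X_{i-1},Z_i)$ with a fixed start and independent Gaussian inputs needs one chart, if each $F_i$ is $\frac12$-Lipschitz in its first argument and $\frac L2$-Lipschitz in its second.
- A measure on a submanifold parametrized by $r$ maps from $[0,1]^m$, each $L$-Lipschitz, with coordinate densities at most $M$, needs at most $r\lceil M\rceil$ charts.

Conditioning a measure covered by $k$ charts on an *arbitrary* Borel set of measure $p$ gives a measure covered by $k\lceil1/p\rceil$ charts. Clusters therefore need not correspond to charts, and their shapes are unrestricted. Some manifolds do require exponentially many charts, and for those our bounds give nothing.

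The scale enters only through
$$\Lambda=1+L^2/\sigma^2 .$$

## 4. THEORETICAL GUARANTEES

Let $f$ be covered by $k$ charts up to $\varepsilon/100$, and put $\ell=\log(mdk\Lambda/\varepsilon)$.

RESULT 1 (THEOREM 8.1). *From $\exp(O(\Lambda\ell^4))$ points one can estimate $f_\sigma$ within $\varepsilon$ in $L^1$. It is enough to observe the noisy points $X+\sigma\xi$.*

In particular, the latent variable model $G(Z)+\sigma\xi$, with an arbitrary Lipschitz map $G$, has quasi-polynomial sample complexity whenever $L/\sigma$ is polylogarithmic in the dimensions.

RESULT 2 (THEOREM 9.1). *With the same number of points, $\hat\beta$ and $\beta_f$ are $\varepsilon$-interleaved. If $\beta_f$ has a gap, the method finds the correct number of clusters and labels all but a small mass of the data correctly.*

RESULT 3 (THEOREM 10.1). *For $k=2$, $d=m$ and $10\le\Lambda\le m^{1/20}$, every method needs $\exp(\Omega(\Lambda\log^2m))$ points to distinguish one cluster from two clusters with leakage $e^{-\Omega(\sqrt m)}$.*

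Polynomial sample size is thus impossible, and the linear dependence of the exponent on $\Lambda$ is optimal. The power of the logarithm lies between 2 and 4, and we have not determined it.

# PART II: THEORETICAL ANALYSIS

The analysis has five steps:

1. under a small Poincaré constant, conditional expectations given a noisy observation are close to polynomials (Section 6);
2. a few moments then determine the law of the observation (Section 7);
3. conditioning in the latent space reduces charts to this case (Section 8);
4. the resulting estimate controls all partitions at once (Section 9);
5. a random construction gives the lower bound (Section 10).

The letters $c$ and $C$ denote positive absolute constants.

## 5. BACKGROUND ON GAUSSIAN ANALYSIS

Tensors carry the Euclidean norm $|\cdot|$ of their entries. We write $\|W\|_2=(\mathbb E|W|^2)^{1/2}$ for a random tensor, $\|P\|_\gamma$ for the norm of $L^2(\gamma_d)$, and $\|\cdot\|_1$ for the total variation norm. The vector $\xi\sim\gamma_d$ is independent of everything else.

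*Poincaré inequality.* A random vector $X$ has *Poincaré constant at most $\theta$* if $\operatorname{Var}h(X)\le\theta\,\mathbb E|\nabla h(X)|^2$ for all smooth $h$. All its moments are then finite. By the Gaussian Poincaré inequality, an $L$-Lipschitz image of a standard Gaussian has constant at most $L^2$.

*Hermite tensors.* Define symmetric tensors $H_n$ by $e^{\langle t,y\rangle-|t|^2/2}=\sum_n\langle H_n(y),t^{\otimes n}\rangle/n!$. For symmetric $T$ we have $\|\langle T,H_n\rangle\|_\gamma^2=n!\,|T|^2$. A vector-valued polynomial $P$ of degree at most $j$ therefore satisfies $\|\nabla^lP\|_\gamma^2\le\frac{j!}{(j-l)!}\|P\|_\gamma^2$. With Taylor's formula, this gives
$$\frac{\|\nabla^lP\|_\gamma}{l!}\le\binom jl\|P\|_\gamma,\qquad \|P(x+\cdot)\|_\gamma\le(1+|x|)^j\|P\|_\gamma .\tag{1}$$
The Mehler operator $\mathcal T_t\Phi(z)=\mathbb E\,\Phi(\sqrt{1-t}\,z+\sqrt t\,Z_1)$, with $Z_1\sim\gamma_m$, multiplies the Hermite component of degree $n$ by $(1-t)^{n/2}$. See [Bakry et al. 2014] for these facts.

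*Information and estimation.* If $\mathbb E|X|^2<\infty$, the mutual information satisfies [Guo et al. 2005]
$$I(X;X+\xi)=\frac12\int_0^1\mathbb E\big|X-\mathbb E[X\mid\sqrt s\,X+\xi]\big|^2\,ds.\tag{2}$$

## 6. APPROXIMATING CONDITIONAL EXPECTATIONS BY POLYNOMIALS

The following bound does not involve the dimension, although $|X|$ may be as large as $\sqrt{\theta d}$.

THEOREM 6.1. *Let $j\ge1$ be an integer, and let $X$ have Poincaré constant at most $\theta=1/(16j)$. Let $U$ be a square-integrable random vector, with $\xi$ independent of $(X,U)$, and let $Y=X+\xi$. Then the orthogonal projection $P(Y)$ of $\mathbb E[U\mid Y]$ onto the polynomials in $Y$ of degree less than $j$ satisfies*
$$\|\mathbb E[U\mid Y]-P(Y)\|_2\le2^{-j}\|U\|_2 .$$

The proof uses the *Appell tensors* of $X$. They are the symmetric polynomial tensors defined by the formal series
$$\frac{e^{\langle t,x\rangle}}{\mathbb E\,e^{\langle t,X\rangle}}=\sum_{l\ge0}\frac{\langle A_l(x),t^{\otimes l}\rangle}{l!}.$$

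LEMMA 6.2. *For $l\ge1$ and every square-integrable random tensor $W$,*
$$|\mathbb E[W\otimes A_l(X)]|\le l!\,\theta^{l/2}\,\|W-\mathbb EW\|_2 .$$

PROOF. The series shows that $A_0=1$ and $\mathbb EA_l(X)=0$ for $l\ge1$. It also shows that $\partial_i\langle T,A_l\rangle=l\langle T_i,A_{l-1}\rangle$ for symmetric $T$, where $T_i$ is the $i$-th slice of $T$. The Poincaré inequality gives
$$\|\langle T,A_l(X)\rangle\|_2^2\le\theta l^2\sum_i\|\langle T_i,A_{l-1}(X)\rangle\|_2^2 .$$
By induction, $\|\langle T,A_l(X)\rangle\|_2\le l!\,\theta^{l/2}|T|$. For scalar $W$, the claim follows by duality, after centering $W$. In general, square this bound and sum over the entries of $W$. □

PROOF OF THEOREM 6.1. Working coordinate by coordinate, we may assume that $U$ is scalar. Write $\varphi(Y)=\mathbb E[U\mid Y]-P(Y)$ and $\psi(x)=\mathbb E\,\varphi(x+\xi)$.

For some $R$, the density of $Y$ is at least a positive multiple of $e^{-|y|^2/2-R|y|}$. By Cauchy–Schwarz, $\int|\varphi(y)|e^{-|y|^2/2+K|y|}dy$ is then finite for every $K$. Hence $\psi$ is smooth, and $\nabla^n\psi(x)=\mathbb E[\varphi(x+\xi)H_n(\xi)]$. Put $r_n=\|\nabla^n\psi(X)\|_2$. Bessel's inequality and the Poincaré inequality give
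$$r_n\le\sqrt{n!}\,\|\varphi(Y)\|_2,\qquad \|\nabla^n\psi(X)-\mathbb E\nabla^n\psi(X)\|_2\le\sqrt\theta\,r_{n+1}.\tag{3}$$

Multiplying the generating series of $A_l(X)$ and of $H_n(\xi)$ gives $e^{\langle t,Y\rangle}/\mathbb Ee^{\langle t,Y\rangle}$. Therefore
$$\sum_{l=0}^n\binom nl\operatorname{Sym}\big(H_{n-l}(\xi)\otimes A_l(X)\big)$$
is a polynomial of degree $n$ in $Y$ alone. For $n<j$ it is orthogonal to $\varphi(Y)$. Integrating over $\xi$ first, we obtain
$$\mathbb E\nabla^n\psi(X)=-\sum_{l=1}^n\binom nl\operatorname{Sym}\mathbb E\big[\nabla^{n-l}\psi(X)\otimes A_l(X)\big].$$
Symmetrization does not increase norms, and $\binom nl l!\le n^l$. So Lemma 6.2 and (3) yield
$$r_n\le\sqrt\theta\,r_{n+1}+\sum_{l=1}^nn^l\theta^{(l+1)/2}\,r_{n-l+1}\qquad(0\le n<j).\tag{4}$$

We claim that $r_n\le2\sqrt\theta\,r_{n+1}$ for all $n<j$. For $n=0$ the sum in (4) is empty. If the claim holds below $n$, then $r_{n-l+1}\le(2\sqrt\theta)^{l-1}r_n$. The sum in (4) is then at most
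$$r_n\,n\theta\sum_{l\ge1}(2n\theta)^{l-1}\le r_n/2,$$
and the claim follows for $n$.

Combining the claim with (3),
$$r_0\le(4\theta)^{j/2}\sqrt{j!}\,\|\varphi(Y)\|_2\le2^{-j}\|\varphi(Y)\|_2 .$$
Finally, $\|\varphi(Y)\|_2^2=\mathbb E[\varphi(Y)U]=\mathbb E[\psi(X)U]\le r_0\|U\|_2$. □

## 7. COMPARING TWO LAWS THROUGH THEIR MOMENTS

A *weight* is a random variable $\omega\in[0,1]$, which may depend on $X$. The *smoothed law* of $(X,\omega)$ is the measure $A\mapsto\mathbb E[\omega\mathbf 1_A(X+\xi)]$. Weights account for the inequality in Definition 3.1.

THEOREM 7.1. *Let $j\ge1$, $R\ge1$ and $\eta=(12R)^{-2j}$. Let $X$ and $X'$ have Poincaré constants at most $1/(16j)$, with $\|X\|_2,\|X'\|_2\le R$. Let $\omega,\omega'$ be weights. Assume that, for $0\le n\le2j$,*
$$|\mathbb EX^{\otimes n}-\mathbb EX'^{\otimes n}|\le\eta,\qquad|\mathbb E\,\omega X^{\otimes n}-\mathbb E\,\omega'X'^{\otimes n}|\le\eta .$$
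*Then the smoothed laws of $(X,\omega)$ and $(X',\omega')$ are within $15R\,2^{-j}$ in $\|\cdot\|_1$.*

Let $p$ and $p'$ be the densities of $X+\xi$ and $X'+\xi$. We first compare conditional expectations where these densities overlap.

LEMMA 7.2. *Let $X,X'$ be as in the theorem. Let $U,U'$ satisfy $\|U\|_2,\|U'\|_2\le S$ and*
$$|\mathbb E[U\otimes X^{\otimes n}]-\mathbb E[U'\otimes X'^{\otimes n}]|\le S\eta\qquad(0\le n<j).$$
*Then $u(y)=\mathbb E[U\mid X+\xi=y]$ and $u'(y)=\mathbb E[U'\mid X'+\xi=y]$ satisfy*
$$\int\min(p,p')\,|u-u'|^2\le36\,S^24^{-j}.$$

PROOF. For a polynomial $Q$ of degree less than $j$, put
$$J(Q)=\mathbb E|Q(X+\xi)|^2-2\,\mathbb E\langle U,Q(X+\xi)\rangle=\int p\,|Q-u|^2-\int p\,|u|^2 ,$$
and define $J'$ likewise. The minimizers $P$ of $J$ and $P'$ of $J'$ are the polynomials of Theorem 6.1.

We have $\mathbb E|P(X+\xi)|^2\le S^2$ and $\Pr[|X|\le2R]\ge\frac34$. So some $x$ with $|x|\le2R$ has $\|P(x+\cdot)\|_\gamma\le2S$. By (1), $\|P\|_\gamma\le2S(3R)^j$, and hence
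$$M:=\sum_l\|\nabla^lP\|_\gamma/l!\le2S(6R)^j .$$
Insert the expansion $P(X+\xi)=\sum_l\langle\nabla^lP(\xi),X^{\otimes l}\rangle/l!$ into $J$. This writes $J(P)$ as a linear function of the moments that appear in the hypotheses. Therefore
$$|J(P)-J'(P)|\le M^2\eta+2MS\eta\le8S^24^{-j}.$$
The same bound holds for $P'$. Since $J(P)\le J(P')$, we get $J'(P)\le J'(P')+16S^24^{-j}$. Theorem 6.1 now gives
$$\int p\,|P-u|^2\le S^24^{-j},\qquad\int p'\,|P-u'|^2\le17S^24^{-j}.$$
The lemma follows from $|u-u'|^2\le2|u-P|^2+2|P-u'|^2$. □

PROOF OF THEOREM 7.1. Toss a fair coin $B$, and let $\bar X$ be $X$ or $X'$ accordingly. For $s\in[0,1]$, let $p_s$ and $p_s'$ be the densities of $\sqrt sX+\xi$ and $\sqrt sX'+\xi$. Let $u_s$ and $u'_s$ be the corresponding posterior means of $X$ and $X'$.

We have $I(B;\bar X+\xi)=I(\bar X;\bar X+\xi)-I(\bar X;\bar X+\xi\mid B)$. Apply (2) to both terms. The difference of the two mean square errors is the mean conditional variance of the posterior mean over the value of $B$, so
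$$I(B;\bar X+\xi)=\frac14\int_0^1\!\!\int\frac{p_sp'_s}{p_s+p'_s}\,|u_s-u'_s|^2\,dy\,ds .$$
The pair $\sqrt sX,\sqrt sX'$ satisfies the hypotheses of Lemma 7.2, with $U=X$, $U'=X'$ and $S=R$. Hence $I(B;\bar X+\xi)\le9R^24^{-j}$. Pinsker's inequality gives $I(B;\bar X+\xi)\ge\|p-p'\|_1^2/8$, and so $\|p-p'\|_1\le9R\,2^{-j}$.

Now apply Lemma 7.2 with $U=\omega$, $U'=\omega'$ and $S=1$. The two smoothed laws have densities $up$ and $u'p'$, with $u,u'\in[0,1]$. Therefore
$$\|up-u'p'\|_1\le\|p-p'\|_1+\int\min(p,p')\,|u-u'|\le(9R+6)\,2^{-j}.\qquad\square$$

## 8. ESTIMATING THE SMOOTHED DENSITY

THEOREM 8.1. *Let $\varepsilon,\delta\in(0,\frac12]$ and $\ell=\log(mdk\Lambda/\varepsilon)$. There is an estimator, depending only on $m,d,k,L,\sigma,\varepsilon,\delta$, with the following property. Let $f$ be covered by $k$ charts up to $\varepsilon/100$. From*
$$n\ge\exp(C\Lambda\ell^4)\,\log(1/\delta)\tag{5}$$
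*independent draws from $f_\sigma$, the estimator returns a probability density within $\varepsilon$ of $f_\sigma$ in $\|\cdot\|_1$, with probability at least $1-\delta$.*

After rescaling we may assume $\sigma=1$, so that $L^2\le\Lambda$. For a chart $G$ and a Borel function $\omega:\mathbb R^m\to[0,1]$, let $\nu_{G,\omega}$ be the smoothed law of $(G(Z),\omega(Z))$, where $Z\sim\gamma_m$. The theorem rests on the following entropy bound.

LEMMA 8.2. *Let $\rho\ge\sqrt{\Lambda m+d}$, $\varepsilon_0\in(0,\frac12]$ and $\ell_0=\log(\rho/\varepsilon_0)$. The measures $\nu_{G,\omega}$ with $|G(0)|\le\rho$ have an $\varepsilon_0$-net $\mathcal N$ in $\|\cdot\|_1$ with*
$$\log|\mathcal N|\le\exp(C\Lambda\ell_0^4).$$

PROOF. Put
$$R=\frac{8\rho}{\sqrt{\varepsilon_0}},\quad j=\Big\lceil\log_2\frac{30R}{\varepsilon_0}\Big\rceil,\quad t=\frac1{16j\Lambda},\quad\eta=(12R)^{-2j},\quad\eta'=\frac\eta4\sqrt{\frac{\varepsilon_0}8}.$$
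Then $j=O(\ell_0)$. To a pair $(G,\omega)$ associate the function
$$\Phi=\big(G^{\otimes n},\ \omega\,G^{\otimes n}\big)_{0\le n\le2j}$$
on $\mathbb R^m$. It takes values in a Euclidean space of dimension at most $2(2j+1)d^{2j}$. We have $|G(Z)|\le\rho+L|Z|$ and $(\mathbb E|Z|^{4j})^{1/4j}\le\sqrt{4jm}$. Consequently $\|\Phi(Z)\|_2\le M:=(6\rho\sqrt j)^{2j}$.

*Sorting the pairs into classes.* Let $D=\lceil(2/t)\log(M/\eta')\rceil$. Since $\log(M/\eta')=O(\ell_0^2)$, we have $D=O(\Lambda\ell_0^3)$. The part of $\mathcal T_t\Phi$ of Hermite degree above $D$ has norm at most $e^{-tD/2}M\le\eta'$ in $L^2(\gamma_m)$. The remaining part lies in a ball of radius $M$, in a fixed space of dimension
$$N\le2(2j+1)\,d^{2j}\,(m+1)^D\le\exp(C\Lambda\ell_0^4).$$
Cover this ball by at most $(3M/\eta')^N$ balls of radius $\eta'$. Sort the pairs $(G,\omega)$ according to the first small ball that contains their low-degree part. Two pairs in the same class satisfy
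$$\|\mathcal T_t\Phi-\mathcal T_t\Phi'\|_{L^2(\gamma_m)}\le4\eta'=\eta\sqrt{\varepsilon_0/8}.\tag{6}$$
It suffices to show that each class has diameter at most $\varepsilon_0$, and to pick one measure from each.

*Diameter of a class.* Write $Z=\sqrt{1-t}\,Z_0+\sqrt t\,Z_1$ with independent standard Gaussians $Z_0,Z_1$, and condition on $Z_0=z$. Then $G(Z)$ and $G'(Z)$ have Poincaré constants at most $tL^2\le1/(16j)$. Their weighted and unweighted moments are the components of $\mathcal T_t\Phi(z)$ and $\mathcal T_t\Phi'(z)$.

By (6) and Markov's inequality, all these moments agree within $\eta$ for $z$ outside a set of measure $\varepsilon_0/8$. Since $\mathbb E|G(Z)|^2\le4\rho^2$, the conditional second moment of $G(Z)$ is at most $R^2$ outside a set of measure $\varepsilon_0/16$. The same holds for $G'$.

For every other $z$, Theorem 7.1 places the two conditional smoothed laws within $15R\,2^{-j}\le\varepsilon_0/2$. Averaging over $z$ gives
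$$\|\nu_{G,\omega}-\nu_{G',\omega'}\|_1\le\varepsilon_0/2+2\cdot\varepsilon_0/4=\varepsilon_0.\qquad\square$$

PROOF OF THEOREM 8.1. Let $\Sigma=\sum_i\gamma_m\circ G_i^{-1}$, and let $f^\circ=\min(f,\Sigma)$. By Definition 3.1, $\|f-f^\circ\|_1\le\varepsilon/100$. Put $\omega_i=(df^\circ/d\Sigma)\circ G_i$ and $\nu_i=\nu_{G_i,\omega_i}$. Then
$$\sum_i\nu_i\le f_\sigma,\qquad\Big\|f_\sigma-\sum_i\nu_i\Big\|_1\le\varepsilon/100 .$$

*Locating the charts.* Let $\varepsilon_0=\varepsilon/(100k)$ and $\rho^2=8(\Lambda m+d)/\varepsilon_0$. Call $i$ *heavy* if $\nu_i$ has mass at least $\varepsilon_0$. We have $\mathbb E|G_i(Z)-G_i(0)+\xi|^2\le\Lambda m+d$. So for heavy $i$, the ball of radius $\rho/2$ around $G_i(0)$ has $f_\sigma$-mass at least $\varepsilon_0/2$.

Round the first $n_0=\lceil(2/\varepsilon_0)\log(2k/\delta)\rceil$ observations to $\mathbb Z^d$, and call the resulting points *anchors*. With probability at least $1-\delta/2$, every heavy $G_i(0)$ lies within $\rho$ of an anchor.

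Take $\mathcal N$ from Lemma 8.2. Let $\mathcal M$ be the set of sums of at most $k$ members of $\mathcal N$, each translated by an anchor. Then $\log|\mathcal M|\le k\log(1+n_0|\mathcal N|)$. On the above event, dropping the light indices and approximating the heavy ones gives some $g^*\in\mathcal M$ with $\|g^*-f_\sigma\|_1\le3\varepsilon/100$.

*Selecting a candidate.* We use the method of Yatracos [1985]. Let $\mathcal H=\{\operatorname{sign}(g-g'):g,g'\in\mathcal M\}$, and let $\bar h$ be the mean of $h$ over the remaining observations. Choose $\hat g\in\mathcal M$ minimizing $\max_{h\in\mathcal H}|\int h\hat g-\bar h|$.

Since $\ell_0=O(\ell)$, condition (5), Hoeffding's inequality and a union bound show that
$$\Delta:=\max_{h\in\mathcal H}\Big|\int hf_\sigma-\bar h\Big|\le\varepsilon/100$$
with probability at least $1-\delta/2$. Testing with $h=\operatorname{sign}(\hat g-g^*)$ gives $\|\hat g-g^*\|_1\le2(\|g^*-f_\sigma\|_1+\Delta)$. Thus $\|\hat g-f_\sigma\|_1\le11\varepsilon/100$. Normalizing $\hat g$ to total mass one at most doubles this error. □

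## 9. RECOVERING THE CLUSTERS AND THEIR NUMBER

The next theorem is the high-dimensional counterpart of Theorems 8.2, 9.2 and 10.1 of Chazal et al. [2013].

THEOREM 9.1. *Let $f$ be covered by $k$ charts up to $\varepsilon/100$, and draw $n$ independent points from $f$, with $n$ as in (5). With probability at least $1-\delta$, both of the following hold.*

(i) *For all $a\in(\varepsilon,1-\varepsilon]$ and $b\ge\varepsilon$,*
$$\beta_f(a+\varepsilon,b-\varepsilon)\le\hat\beta(a,b)\le\beta_f(a-\varepsilon,b+\varepsilon).$$

(ii) *Suppose that $\beta_f(a_2,b)=\beta_f(a_1,3b)=q$, where $a_2\ge2qa_1$ and $\varepsilon\le\min(a_2/4,b/2)$. Then the partition $(\hat A_i)$ output at thresholds $(a_2-\varepsilon,b+\varepsilon)$ has exactly $q$ cells. Let $(A_i)$ be any partition attaining $\beta_f(a_2,b)$. After renumbering, the two partitions disagree on a set of mass at most $q^2a_1$, and their hard labels disagree on a set of $f$-measure at most $q^2a_1+3b$.*

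PROOF. The law of $(X,X)$ in $\mathbb R^{2d}$ is covered up to $\varepsilon/100$ by the maps $(G_i,G_i)$, which are $\sqrt2L$-Lipschitz. Its smoothed density is the density of $(Y,Y')$. Theorem 8.1, with a larger $C$, estimates this density within $\varepsilon$. On that event, the fitted masses and leakage of *every* partition are within $\varepsilon$ of the true ones. This proves (i).

For (ii), the partition $(A_i)$ is admissible for the fitted law, so the output has at least $q$ cells. The output has true masses at least $a_2-2\varepsilon\ge qa_1$ and true leakage at most $b+2\varepsilon\le2b$. It therefore has at most $\beta_f(a_1,3b)=q$ cells.

The common refinement $(A_i\cap\hat A_l)_{i,l}$ has leakage at most $3b$. Call one of its pieces *large* if its mass is at least $a_1$. Every cell of either partition has mass at least $qa_1$, so it contains a large piece. Merging all the other pieces into one large piece does not increase the leakage. Hence there are at most $q$ large pieces, and they define a bijection between the cells of the two partitions. The other pieces have total mass at most $q^2a_1$.

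Finally, every probability vector $\pi$ satisfies $1-\max_i\pi_i\le1-\sum_i\pi_i^2$. Applying this to the soft label of $X$ shows that, for any partition,
$$\Pr[\text{the cell of }Y\text{ is not the hard label of }X]\le\text{leakage}.\tag{7}$$
Using (7) for both partitions completes the proof. □

The gap condition in (ii) holds for separated mixtures, by the following lemma. Its first step is the known bound on the Gaussian channel in terms of the Poincaré constant; see [Klartag and Ordentlich 2025].

LEMMA 9.2. *If $f$ is a mixture of $q$ laws with Poincaré constants at most $L^2$, then $\beta_f(a,b)\le q$ whenever $b<a/(2\Lambda)$.*

PROOF. For bounded $\varphi$, put $\psi(x)=\mathbb E\varphi(x+\sigma\xi)$. Bessel's inequality gives $\sigma^2|\nabla\psi(x)|^2\le\operatorname{Var}\varphi(x+\sigma\xi)$. Under each component, therefore,
$$\operatorname{Var}\varphi(Y)=\operatorname{Var}\psi(X)+\mathbb E\operatorname{Var}(\varphi(Y)\mid X)\le\frac\Lambda2\,\mathbb E(\varphi(Y)-\varphi(Y'))^2 .$$
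Suppose that a partition has more than $q$ cells, masses at least $a$, and leakage at most $b$. Choose $\varphi$ constant on cells, with $\max|\varphi|=1$, such that $\varphi(Y)$ has mean zero under each component. Averaging over the components gives $a\le\mathbb E\varphi(Y)^2\le2\Lambda b$. □

COROLLARY 9.3. *Let $f$ be a mixture of an unknown number $q$ of $L$-Lipschitz images of $\gamma_m$, with weights at least $w$. Suppose that some classifier predicts the component from $Y$ with error at most $\varepsilon\le w^2/(56\Lambda)$. With $k=\lfloor1/w\rfloor$ and $n$ as in (5), the method recovers $q$ with probability at least $1-\delta$. On the same event, its hard labels identify the component of $X$, up to renumbering, with error at most $19q^2\Lambda\varepsilon$.*

PROOF. The partition of the classifier has masses at least $a_2=w/2$ and leakage at most $b=2\varepsilon$. Put $a_1=7\Lambda b$. By Lemma 9.2, $\beta_f(a_1,3b)\le q$, so Theorem 9.1(ii) applies. By (7), the error is at most $2b+q^2a_1+\varepsilon\le19q^2\Lambda\varepsilon$. □

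## 10. OPTIMALITY OF THE APPROACH

THEOREM 10.1. *Let $d=m$ be even and large, and let $10\le\Lambda\le m^{1/20}$. There are a measure $f_0$ and a family $\mathcal F$ of measures, each covered by two charts, such that:*

(i) *$\beta_{f_0}(a,b)=1$ whenever $b<a/(2\Lambda)$;*

(ii) *$\beta_f(\frac12,e^{-c\sqrt m})\ge2$ for every $f\in\mathcal F$;*

(iii) *for every test of $f_0$ against $\mathcal F$ based on $n\le\exp(c\Lambda\log^2m)$ noise-free points, the two worst-case error probabilities sum to at least $1-o(1)$.*

The construction uses the fact that Gram matrices of high-degree kernels on the sphere are nearly diagonal, as in lower bounds for kernel regression [Ghorbani et al. 2021].

PROOF. Rescale so that $L=3$. Then $\sigma^2=9/(\Lambda-1)\le1$. Put
$$p=m/2,\qquad\alpha=p^{-1/8},\qquad D=\lfloor(\log p)/(8\sigma^2)\rfloor .$$
Then $c\Lambda\log m\le D\le m^{1/20}\log m$.

For $v$ in the unit sphere of $\mathbb R^p$, let $g_i(v)=\langle\Gamma_i,v^{\otimes D}\rangle$ for $1\le i\le p$, where all entries of all the tensors $\Gamma_i$ are independent standard Gaussians. Thus $\mathbb Eg_i(v)g_i(v')=\langle v,v'\rangle^D$. Let $v$ be uniform on the sphere, let $W\sim\gamma_p$, and let $\chi$ be a uniform sign, all independent. Define
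$$f_0=\operatorname{law}\big(\sqrt p\,v,\ \sqrt{1+\alpha^2}\,W\big),\qquad f_g=\operatorname{law}\big(\sqrt p\,v,\ W+\chi\alpha g(v)\big).$$
The measure $f_0$ is a product of two laws with Poincaré constants at most 2. Lemma 9.2 gives (i).

*Charts.* On a great circle, $g$ is a trigonometric polynomial of degree at most $D$. By Bernstein's inequality for such polynomials, $g$ is $D\max|g|$-Lipschitz for the geodesic distance. So $\max|g|$ is at most twice its maximum over a $\frac1{2D}$-net, which can be taken with $(CD)^p$ points. A union bound gives $\max|g|\le C\sqrt{p\log m}$ with probability $1-o(1)$.

On this event, the map $z\mapsto\alpha g(z/\sqrt p)$ has Lipschitz constant at most $C\alpha D\sqrt{\log m}\le1$ on the sphere of radius $\sqrt p$. By Kirszbraun's theorem it extends to a 1-Lipschitz map $F$ on $\mathbb R^p$.

The map $\pi(z)=\sqrt p\,z/\max(|z|,\sqrt p/2)$ is 2-Lipschitz. It sends $\gamma_p$ to a measure that dominates half the uniform measure on that sphere. So the two 3-Lipschitz charts
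$$(z,y)\mapsto(\pi(z),\ y\pm F(\pi(z)))$$
cover $f_g$. Two copies of $(z,y)\mapsto(\pi(z),\sqrt{1+\alpha^2}\,y)$ cover $f_0$.

*Two clusters.* Write $Y=(Y_1,Y_2)$ for a noisy draw from $f_g$, and put $\hat v=Y_1/|Y_1|$. With probability at least $1-e^{-cp}$, the angle between $v$ and $\hat v$ is acute and has squared tangent at most $2\sigma^2$. In that case
$$\langle v,\hat v\rangle^D\ge e^{-\sigma^2D}\ge p^{-1/8}.$$
Condition on such $v,\hat v$ and on $\chi$, and keep $g$ random. The $p$ pairs $(\chi Y_{2,i},\,g_i(\hat v))$ are independent centered Gaussians, with variances at most 3 and covariance at least $p^{-1/4}$. Bernstein's inequality for subexponential variables gives
$$\Pr[\chi\langle Y_2,g(\hat v)\rangle\le0]\le e^{-c\sqrt p}.$$
By Markov's inequality, with probability $1-o(1)$ over $g$, the sign of $\langle Y_2,g(\hat v)\rangle$ predicts $\chi$ with error at most $e^{-c\sqrt p}$, for a smaller $c$. The partition by this sign has leakage at most twice that error, and both masses equal $\frac12$ by symmetry.

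Let $\mathcal F$ consist of the $f_g$ for which this property and the Lipschitz bound both hold. Then (ii) follows.

*Indistinguishability.* Draw $g$, and then $n\le p^{D/8}$ points from $f_g$. Condition on their directions $v_1,\dots,v_n$ and signs $\chi_1,\dots,\chi_n$. Each of the $p$ coordinates of the second block gives an independent centered Gaussian vector in $\mathbb R^n$, with covariance $(1+\alpha^2)(I+E)$. Here $E$ has zero diagonal and $|E_{il}|\le|\langle v_i,v_l\rangle|^D$. Under $f_0$ the same description holds with $E=0$.

When $|E|\le\frac12$, the relative entropy between the two conditional laws is $-\frac p2\log\det(I+E)\le p|E|^2$. Moreover,
$$\mathbb E\langle v_1,v_2\rangle^{2D}\le(2D/p)^D\le p^{-D/2},$$
so $\mathbb E\,p|E|^2\le p^{1-D/4}\to0$. By Pinsker's inequality, the two laws of the sample are $o(1)$ apart in total variation. Conditioning on $f_g\in\mathcal F$ changes this by $o(1)$. Since $p^{D/8}\ge\exp(c\Lambda\log^2m)$, this proves (iii). □

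## 11. CONCLUSION

A sample does not have to fill a manifold in order to reveal its clusters. For data covered by polynomially many Lipschitz charts, the logarithm of the required sample size is $L^2/\sigma^2$ up to polylogarithmic factors, in the range of Theorem 10.1. The upper bound holds for the whole smoothed density, and hence for all partitions simultaneously.

Three questions remain open. The first is the exact power of the logarithm. The second is whether a logarithmic Sobolev inequality can replace the charts. The third is to identify the cases in which the exhaustive search can be replaced by an efficient procedure. Related generative models face cryptographic obstructions [Chen et al. 2022], so additional assumptions may be needed there.

## REFERENCES

E. Arias-Castro and W. Qiao. 2022. Clustering by hill-climbing: consistency results. arXiv:2202.09023.

arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint.

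D. Bakry, I. Gentil, and M. Ledoux. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh, and L. Wasserman. 2013. Cluster trees on manifolds. In *Proc. NIPS*.

P. Bizeul and B. Klartag. 2025. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

L. Caffarelli. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

M. Chae, D. Kim, Y. Kim, and L. Lin. 2023. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *J. Mach. Learn. Res.* 24.

F. Chazal, L. J. Guibas, S. Y. Oudot, and P. Skraba. 2013. Persistence-based clustering in Riemannian manifolds. *J. ACM* 60, 6.

S. Chen, J. Li, Y. Li, and R. Meka. 2022. Minimax optimality (probably) doesn't imply distribution learning for GANs. In *Proc. ICLR*.

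K. Gatmiry, J. Kelner, and H. Lee. 2024. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. 2021. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.

S. Ghosal and A. van der Vaart. 2001. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. 2020. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory* 66.

D. Guo, S. Shamai, and S. Verdú. 2005. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

B. Klartag and O. Ordentlich. 2025. The strong data processing inequality under the heat flow. *IEEE Trans. Inform. Theory* 71.

A. Liu and J. Li. 2022. Clustering mixtures with almost optimal separation in polynomial time. In *Proc. STOC*.

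A. Rolle and L. Scoccola. 2024. Stable and consistent density-based clustering via multiparameter persistence. *J. Mach. Learn. Res.* 25.

S. Saha and A. Guntuboyina. 2020. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.

Y. Yatracos. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## A. APPENDIX — PROOF OF PROPOSITION 2.1

Constants in this proof may depend on $V$, $d$, $u$ and $v$. The number $q$ of diagram points in the statement is the number of components of $\{V\le v\}$ that meet $\{V\le u\}$. Choose $\delta>0$ so that $[u-\delta,u+\delta]$ and $[v-\delta,v+\delta]$ are disjoint and contain no critical value. Moving $u$ and $v$ within these intervals does not change $q$.

For fixed $r>0$, we have $\Pr[|\sigma\xi|>r]\le e^{-cr^2/T^2}$ for small $T$. It follows that the densities of $X$ and of $Y$ both equal $e^{-(V+o(1))/T}$, uniformly on compact sets.

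*At least $q$ cells.* Assign each point to the nearest component of $\{V\le v+\delta\}$. Merge the cells of the components that miss $\{V\le u\}$ into one of the other cells. Each of the $q$ resulting cells contains an open set on which $V<u-\delta$, so its mass exceeds $e^{-u/T}$. The components are at positive distance from one another. The leakage is therefore at most
$$\Pr[V(X)>v+\delta]+e^{-c/T^2}<e^{-v/T}.$$

*At most $q$ cells.* Take a partition with leakage at most $e^{-v/T}$. Consider the $O(T^{-d})$ grid cubes of side $\sigma$ that meet $\{V\le v-\delta\}$. Let $Q$ and $Q'$ be two such cubes, equal or touching. On $Q\times Q'$, the density of $(Y,Y')$ is at least $c\,f(Q)\sigma^{-2d}$. So independent uniform points of $Q$ and $Q'$ lie in different cells with probability at most
$$Ce^{-v/T}/f(Q)=o(1).$$

Each cube thus has a dominant cell, and touching cubes have the same one. The dominant cell is therefore constant along each component of $\{V\le v-\delta\}$. Within a cube, all the other cells together have mass at most $e^{-(v-o(1))/T}$.

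A cell that dominates none of the $q$ components meeting $\{V\le u+\delta\}$ consequently has mass at most
$$\Pr[V(Y)>u+\delta]+O(T^{-d})\,e^{-(v-o(1))/T}<e^{-u/T}.$$
Hence at most $q$ cells have mass $e^{-u/T}$ or more. □
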